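\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\PP{\mathcal{P}}
\def\I#1{{\bf 1}_{#1}}
\DeclareMathOperator{\sgn}{sgn}

\title{For Which Costs are Kalman-Filter Restless Bandits Indexable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine exactly which continuous costs of the error variance make the
scalar Kalman-filter restless bandit threshold-indexable for every pair of
sensors. For state multiplier $r$ and discount factor $\beta$, on the range of
variances that the sensors can sustain, they are the convex functions of
$\beta/(r^2x+1)-1/x$. The multiplier may be unstable, and the cost need not be
monotone, smooth or convex in precision. We also give an exact criterion on the
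whole half-line. For $\beta>1/2$ and twice continuously differentiable costs, no
larger class that is closed under addition guarantees indexability, even without
threshold structure. The proof compares two {\it killed orbits} by means of a
{\it positive contraction}.
\end{abstract}

\section{Introduction}
Suppose that several time series must be tracked, but only a few can be measured
accurately at each step. Our uncertainty about a series changes whether or not we
attend to it, so this is a {\it restless bandit} problem~\cite{Whittle88}. Such
problems are intractable in general~\cite{PT99}. Whittle's remedy is to charge a
price for attention, solve the problem of each series (or {\it arm}) separately,
and rank the arms by the price at which attention stops being worthwhile. The
ranking is meaningful when the arms are {\it indexable}, meaning that a higher
price never turns a passive state into an active one. Under further conditions,
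the resulting policy is asymptotically optimal for finite-state
arms~\cite{Weber90}.

For scalar Kalman filters, indexability in continuous time is due to Le Ny, Feron
and Dahleh~\cite{LeNy11}. The discrete-time problem~\cite{LaScala06,NMV09} proved
harder. Dance and Silander~\cite{DS15} showed that the index is continuous and
non-decreasing for a random walk whose cost is the variance, and deduced
indexability under the assumption that threshold policies are optimal.
In~\cite{DS19} they removed that assumption, using a verification theorem of
Ni\~no-Mora~\cite{NM20}. That paper covers multipliers $|r|\le1$ and costs
satisfying their Condition~C, which include the variance, the entropy and the
negative precision. It is the strongest discounted result that we know of, and
recent work on the average-cost problem builds on it~\cite{NM26}. However,
Condition~C is only sufficient. It excludes, for instance, the probability that
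the estimation error exceeds a tolerance.

Theorem~\ref{main} below gives a condition that is both necessary and sufficient,
for each multiplier and each discount factor. We set up the problem in Section~2,
state the results in Section~3, prove them in Section~4 and list open questions in
Section~5. We follow the approach of~\cite{NMV09,NM20,DS19} in deducing optimality
from the monotonicity of a candidate index. The main new step is the proof of that
monotonicity (Proposition~\ref{dominance}), which uses neither mechanical words
nor Schur-convexity.

\section{Problem and Index}
The hidden state of an arm evolves as $Z_{t+1}\mid Z_t\sim\mathcal N(rZ_t,1)$,
where $r\neq0$. Action $u\in\{0,1\}$ yields a Gaussian observation of the next
state with precision $a_u$. The {\it sensors} $a_0=a$ and $a_1=b$ satisfy
$0\le a<b$. The error variance $x_t>0$ of the Kalman filter then obeys
\begin{align*}
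x_{t+1}=\phi_{u_t}(x_t),\qquad \phi_u(x):=\frac{r^2x+1}{a_u(r^2x+1)+1}.
\end{align*}

{\bf Problem KF.} We are given $N$ such arms, each with its own parameters and a
continuous cost $C_i:(0,\infty)\to\R$. We must activate a fixed number of arms at
each time so as to minimise $\sum_t\sum_i\beta^tC_i(x_{i,t})$ plus discounted
observation costs, where $0<\beta<1$. Problem KF1 of~\cite{DS15} has $r=1$ and
linear costs.

{\bf State Spaces.} Put $\bar y:=1/(1-r^2)$ if $|r|<1$ and $\bar y:=\infty$
otherwise. The iterates of $\phi_u$ converge monotonically to a limit $y_u$, where
$0<y_1<y_0\le\bar y$. A {\it state space} is an interval $\X$ that is closed in
$(0,\infty)$ and contains $(y_1,y_0)$. Both maps send $\X$ into itself. The main
examples are $[y_1,y_0]$, $(0,y_0]$ and $(0,\infty)$. If $y_0=\infty$, which
happens when $a=0$ and $|r|\ge1$, we omit that endpoint and require $C$ to be
bounded below on $[1,\infty)$.

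{\bf Single-Arm Problem and Whittle Index.} Fix one arm and absorb its observation
cost into a price $\nu\in\R$. A schedule $\pi=(u_0,u_1,\dots)$ started from
$x_0=x$ costs
\begin{align*}
V^\pi(x|\nu):=\sum_{t=0}^\infty\beta^t\{\nu u_t+\beta C(x_{t+1})\},
\end{align*}
where we have dropped the uncontrollable term $C(x_0)$. Let $Q(x,\alpha|\nu)$ be
the infimum of this cost over schedules with $u_0=\alpha$. It is finite. The arm
is {\it indexable} on $\X$ if, in every state of $\X$, optimality of action $0$ at
one price implies its optimality at all higher prices. The arm is
{\it threshold-indexable} on $\X$ if there is a non-decreasing function
$\lambda^W$, the {\it Whittle index}, with
\begin{align}
\sgn\big(Q(x,0|\nu)-Q(x,1|\nu)\big)=\sgn\big(\lambda^W(x)-\nu\big)
\qquad\text{for all $x\in\X$, $\nu\in\R$.}
\label{sign}
\end{align}
Clearly this implies indexability.

Let $u^\alpha_t,x^\alpha_t$ be the actions and variances obtained by starting from
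$x$, taking action $\alpha$, and taking $u_t=\I{x_t\ge x}$ thereafter. As
in~\cite{DS15,DS19}, the candidate for the Whittle index is
\begin{align}
\lambda(x):=\frac{\sum_{t=1}^\infty\beta^t\,(C(x^0_t)-C(x^1_t))}
{\sum_{t=0}^\infty\beta^t\,(u^1_t-u^0_t)}.
\label{index}
\end{align}
We shall see that the denominator is at least $1-\beta$ and that $\lambda$ is
continuous.

\section{Main Result, Key Concepts and Intuition}
The following property was a hypothesis in~\cite{DS15}. Here it is one of the
properties that we characterise.

\medskip\noindent
{\bf A1.} {\it For every $\nu\in\R$ there is a $\theta\in[0,\infty]$ such that
$u_t=\I{x_t\ge\theta}$ is optimal from every initial state in $\X$.}
\medskip

Define
\begin{align*}
\kappa(x):=\frac{\beta}{r^2x+1}-\frac1x,
\end{align*}
which is strictly increasing on $(0,\bar y)$. We call $C$ {\it $\kappa$-convex} on
an interval if $C=\Psi\circ\kappa$ there for some convex function $\Psi$. For
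differentiable $C$, this says that $C'/\kappa'$ is non-decreasing.

\begin{theorem}\label{main}
Let $r\ne0$ and $0<\beta<1$, let $C$ be continuous, and let
$J\subseteq(0,\bar y)$ be an open interval. The following are equivalent.
\begin{enumerate}
\item $C$ is $\kappa$-convex on $J$.
\item For all sensors with $y_0,y_1\in J$, the function $\lambda$ is
non-decreasing on $[y_1,y_0]$.
\item For all such sensors, A1 holds on $[y_1,y_0]$.
\item For all such sensors, the arm is threshold-indexable on $[y_1,y_0]$.
\end{enumerate}
Moreover, if $C$ is $\kappa$-convex on $(0,\bar y)$, then for all $0\le a<b$ the
arm satisfies A1 and is threshold-indexable on $(0,y_0]$. In each case the Whittle
index is the continuous function~(\ref{index}).
\end{theorem}

If $a=0$ and $|r|\ge1$, then $(0,y_0]$ is the whole half-line. Otherwise, the
variance can exceed $y_0$ only if it starts there. Such initial states also admit
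an exact criterion. Let $U_a(p):=\sum_{t\ge0}\beta^tC(\phi_0^t(1/p))$ be the cost
of using sensor $a$ for ever, starting from precision $p$.

\begin{theorem}\label{halfline}
The arm is threshold-indexable on $(0,\infty)$ for all $0<a<b$ if and only if
$U_a$ is convex on $(a,\infty)$ for every $a>0$. In that case A1 and
threshold-indexability hold on $(0,\infty)$ for all $0\le a<b$, with Whittle
index~(\ref{index}).
\end{theorem}

One might hope to admit more costs by giving up thresholds and asking only for
indexability. The next result limits that hope.

\begin{theorem}\label{maximal}
Suppose $\beta>1/2$, and that $C$ is twice continuously differentiable but not
$\kappa$-convex on $(0,\bar y)$. Then there are sensors $0<a<b$ and an increasing,
convex, twice continuously differentiable cost $\tilde C$ such that the arm with
cost $C+\tilde C$ is not indexable on $[y_1,y_0]$.
\end{theorem}

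Sums of $\kappa$-convex costs are $\kappa$-convex, and so are increasing convex
costs (by Corollary~\ref{examples} and Theorem~\ref{main}). Thus, among classes of
twice continuously differentiable costs that are closed under addition and contain
the increasing convex ones, the $\kappa$-convex class is the largest that
guarantees indexability on $[y_1,y_0]$. Taking $r=1$ and $C(x)=-1/x^2$ shows that
even a random walk with an increasing cost can fail to be indexable. The
hypothesis $\beta>1/2$ is needed. For $\beta\le1/2$, a schedule starting with $1$
does at least as much discounted work as any schedule starting with $0$, so
indexability is automatic, as is well known (see e.g.~\cite{LWZ}).

\begin{corollary}\label{examples}
If $C$ is non-decreasing and $C(1/p)$ is convex in $p$, then the arm is
threshold-indexable on $(0,\infty)$ for all $r,\beta,a,b$. This covers every cost
satisfying Condition~C of~\cite{DS19}, and every finite expected loss that is
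non-decreasing in the absolute estimation error.
\end{corollary}

Theorem~\ref{main} goes beyond convexity in precision. Take $r=1$. The
non-decreasing cost $\max\{\kappa,-1\}$ is $\kappa$-convex but not convex in
precision, and $(\kappa+1)^2$ is $\kappa$-convex but not monotone. The cost
$-x^{-3/2}$ is strictly concave in $p=1/x$, yet it is $\kappa$-convex on any
interval where $(1+p)((1+p)^2-\beta)\le4\beta p$. For $\beta=0.99$, one such
interval is $4<x<50$.

The proofs rest on three concepts.

{\bf Precision.} In terms of $p=1/x$, the cost is $c(p):=C(1/p)$ and the dynamics
are
\begin{align*}
T_up:=h(p)+a_u,\qquad h(p):=\frac{p}{r^2+p},\qquad T_1p-T_0p=\Delta:=b-a .
\end{align*}
The function $p-h(p)$ is negative for $0<p<1/\bar y$, and increases from $0$ to
$\infty$ for $p\ge1/\bar y$. The point $q_u:=1/y_u$ solves $q_u-h(q_u)=a_u$. Hence
$T_up$ lies strictly between $p$ and $q_u$ unless $p=q_u$. Also, every pair
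$0<y_1<y_0<\bar y$ arises from some sensors $0<a<b$. In the coordinate
$z:=(r^2+p)/|r|$ we have
\begin{align}
h'(p)=z^{-2},\qquad T_u:z\mapsto\zeta_u-1/z,\qquad
\zeta_u:=(1+r^2+a_u)/|r|\ge2 .
\label{z}
\end{align}
If $p\ge1/\bar y$ then $r^2+p\ge\max\{1,r^2\}$, so $z\ge1$. In particular, $h$ is
non-expansive on the invariant set $\{p\ge q_0\}$, whatever the value of $r$.

{\bf The Null Cost.} As $\kappa(1/p)=\beta h(p)-p$ and
$p_{t+1}-h(p_t)=a+\Delta u_t$, every schedule satisfies
\begin{align}
\sum_{t=1}^\infty\beta^t\kappa(x_t)
=-\beta h(p_0)-\frac{\beta a}{1-\beta}-\beta\Delta\sum_{t=0}^\infty\beta^tu_t .
\label{null}
\end{align}
So adding $m\kappa$ to the cost is equivalent to lowering the price by
$m\beta\Delta$. Trading a linear price for a state cost in this way is a classical
device in inventory theory and economics~\cite{Veinott65,Spence75}.

{\bf Killed Orbits.} Let $k:=\beta h'$, which is decreasing and takes values in
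$(0,\beta]$ for $p\ge q_0$. Let $T$ be a map that applies either $T_0$ or $T_1$ at
each point. Follow the orbit of $p\ge q_0$ under $T$, surviving each visit to a
point $y$ with probability $k(y)$. The point at which the orbit is killed has law
$\mu_p$, where
\begin{align*}
\mu_p(g):=\sum_{t=0}^\infty D_t(p)\,(1-k(T^tp))\,g(T^tp),\qquad
D_t(p):=\prod_{j=0}^{t-1}k(T^jp).
\end{align*}
If $C=\Psi\circ\kappa$ with $\Psi$ smooth and convex, then
$g(p):=\Psi'(\kappa(1/p))$ is non-increasing and $-c'=(1-k)g$. Therefore
\begin{align}
\sum_{t=0}^\infty D_t(p)\,c'(T^tp)=-\mu_p(g).
\label{slope}
\end{align}
The left side is the derivative of the discounted cost of the orbit with respect
to $p$, with the actions held fixed.

{\bf Intuition.} If $C$ is not $\kappa$-convex, then subtracting a multiple of the
null cost leaves a hump. Choose sensors whose fixed points lie at its two ends. It
is then best to stay at whichever end one starts from. This means observing when
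the variance is low and resting when it is high, which no threshold policy does.

Conversely, by~(\ref{slope}) the slope of the index compares the averages of $g$
along two killed orbits. These start at the two ends of an interval that the
threshold policy maps into itself. The orbits may change order infinitely often,
so they cannot be compared term by term. Instead, we show that the difference of
their distribution functions, suitably weighted, solves an equation
$e=\gamma+\PP e$ in which $\gamma$ is a constant and $\PP$ is a positive
contraction. Such a solution cannot change sign.

\section{Proof of Main Result}
Throughout this section, states are precisions, also as arguments of $V^\pi$ and
$Q$. The {\it $s$-threshold policy} is active if and only if $p_t\le s$. We write
$\Lambda(s):=\lambda(1/s)$, so our aim is to show that $\Lambda$ is
non-increasing.

\subsection{Counting Observations}
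Start from $p$, take action $\alpha$ and then follow the $s$-threshold policy. Let
$u^\alpha_t(p,s)$ be the actions and let
$N^\alpha_t(p,s):=\sum_{j<t}u^\alpha_j(p,s)$.

\begin{proposition}\label{counts}
For all $t\ge1$ and $\alpha\in\{0,1\}$:
\begin{enumerate}
\item $N^1_t(p,s)\ge N^0_t(p,s)$ for all $p,s>0$;
\item $N^\alpha_t(p,s)$ is non-decreasing in $s$, for each $p>0$;
\item $N^\alpha_t(s,s)$ is non-decreasing in $s$ for $s\ge q_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider orbits $p_t,p'_t$ with actions $u_t,u'_t$, and put
$n_t:=\sum_{j<t}(u_j-u'_j)$. Suppose that from time $1$ they follow thresholds
$s\ge s'$ respectively. We claim that once
\begin{align}
p_t,p'_t\ge q_0,\qquad n_t\ge0,\qquad p_t-p'_t\le\Delta n_t+s-s'
\label{invariant}
\end{align}
holds at some $t\ge1$, it holds at all later times. Indeed, if $n_t=0$ then
$p_t-s\le p'_t-s'$, so $u_t\ge u'_t$. Thus $n_{t+1}\ge0$ in all cases. As $h$ is
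increasing and non-expansive,
\begin{align*}
p_{t+1}-p'_{t+1}\le\max\{p_t-p'_t,0\}+\Delta(u_t-u'_t)\le\Delta n_{t+1}+s-s' .
\end{align*}

For Claim~3, (\ref{invariant}) holds at $t=1$ since $h(s)-h(s')\le s-s'$. For
Claim~2, the orbits agree until their common state first lies in $(s',s]$ at a
time $t\ge1$. If that state is at least $q_0$, then~(\ref{invariant}) holds at that
time. Otherwise $s'<q_0$, so $T_0$ preserves $(s',\infty)$ and the primed orbit is
never active again. For Claim~1 with $p\ge q_0$, (\ref{invariant}) holds at $t=1$
with $s=s'$, $n_1=1$ and $p_1-p'_1=\Delta$. The case $p<q_0$ is in the
supplementary material.
\end{proof}

We draw two consequences, counterparts of which are obtained from mechanical words
in~\cite{DS19}. First, summation by parts in Claim~1 gives
\begin{align}
\sum_{t=0}^{n-1}\beta^t\big(u^1_t(p,s)-u^0_t(p,s)\big)\ge1-\beta
\qquad\text{for all $n\ge1$.}
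\label{work}
\end{align}
Second, let $s$ range over a compact interval, in the setting of Claim~2 or
Claim~3. The sum $\sum_\alpha\sum_{t\le n}N^\alpha_t$ is an integer between $0$ and
$n^2+n$, and each of its terms is non-decreasing in $s$. So the interval can be
cut into at most $n^2+n+1$ closed intervals, on the interior of each of which the
first $n$ actions of both schedules are constant. We call these {\it $n$-cells}.

\subsection{From a Monotone Index to Optimal Thresholds}
Let $V_s(p)$ be the cost of the $s$-threshold policy at price $\Lambda(s)$, and put
\begin{align*}
Q_s(p,\alpha):=\Lambda(s)\alpha+\beta c(T_\alpha p)+\beta V_s(T_\alpha p),\qquad
G(p,s):=Q_s(p,0)-Q_s(p,1).
\end{align*}
Definition~(\ref{index}) says that $G(s,s)=0$. Call a word $u_0\dots u_{n-1}$
{\it compatible} with $(p,s)$ if its orbit from $p$ satisfies, for $1\le t<n$,
$p_t\le s$ when $u_t=1$ and $p_t\ge s$ when $u_t=0$. This is a closed condition on
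$(p,s)$. Hence the two words of an $n$-cell remain compatible at its endpoints.

\begin{proposition}\label{ties}
Let $S\subset(0,\infty)$ be a compact interval. Then $V_s(p)$ is bounded for
$s\in S$ and $p>0$. Suppose the words $u^0,u^1$ have length $n$, begin with $0,1$
respectively, and are compatible with $(p,s)$. If $p^0_t,p^1_t$ are their orbits
from $p$, then
\begin{align}
G(p,s)=f(p)-\Lambda(s)w+O(\beta^n),
\label{truncate}
\end{align}
uniformly in $s\in S$, $p$ and the words, where
\begin{align*}
f(p):=\sum_{t=1}^n\beta^t(c(p^0_t)-c(p^1_t)),\qquad
w:=\sum_{t=0}^{n-1}\beta^t(u^1_t-u^0_t).
\end{align*}
Furthermore, $\Lambda$ is continuous.
\end{proposition}
\begin{proof}
From time $1$, every orbit of the $s$-threshold policy lies in
$[\min\{b,T_0s\},1+b]$. So do the two orbits defining $\Lambda(s)$. Together
with~(\ref{work}), this bounds $\Lambda$ and $V_s$. As $G(s,s)=0$, we have
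$V_s(y)=Q_s(y,1)$ for $y\le s$ and $V_s(y)=Q_s(y,0)$ for $y\ge s$. Iterating these
equations along a compatible word gives
\begin{align}
Q_s(p,u_0)=\sum_{t=0}^{n-1}\beta^t\{\Lambda(s)u_t+\beta c(p_{t+1})\}
+\beta^nV_s(p_n),
\label{iterate}
\end{align}
and~(\ref{truncate}) follows.

Now let $s_j\to s$ and fix $n$. Split the sequence into finitely many classes
according to the first $n$ actions of the two schedules defining $\Lambda(s_j)$.
The words of an infinite class are compatible with $(s,s)$ and have
$w\ge1-\beta$. By~(\ref{truncate}), $\Lambda=f/w+O(\beta^n)$ both on that class and
at $s$. As $f$ is continuous, $\limsup_j|\Lambda(s_j)-\Lambda(s)|=O(\beta^n)$. Let
$n\to\infty$.
\end{proof}

The next result is a version of Ni\~no-Mora's verification theorem~\cite{NM20}. We
give a direct proof, which needs no growth condition on the cost.

\begin{proposition}\label{verify}
Suppose $\lambda$ is non-decreasing on a state space $\X$. Then A1 holds on $\X$,
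and~(\ref{sign}) holds with $\lambda^W=\lambda$.
\end{proposition}
\begin{proof}
Let $P:=\{1/x:x\in\X\}$ and take $p,s\in P$. Keeping the initial state $p$ fixed,
cut the interval of thresholds between $p$ and $s$ into $n$-cells. On a cell
$[\sigma,\sigma']$, (\ref{truncate}) and~(\ref{work}) give
\begin{align*}
G(p,\sigma')-G(p,\sigma)\ge(1-\beta)(\Lambda(\sigma)-\Lambda(\sigma'))-O(\beta^n).
\end{align*}
Sum over the $O(n^2)$ cells, use $G(p,p)=0$ and let $n\to\infty$. This shows that
\begin{align}
\begin{aligned}
G(p,s)&\ge(1-\beta)(\Lambda(p)-\Lambda(s))\ge0&&\text{if $p\le s$,}\\
G(p,s)&\le(1-\beta)(\Lambda(p)-\Lambda(s))\le0&&\text{if $p\ge s$.}
\end{aligned}
\label{gap}
\end{align}
Thus $V_s=\min_\alpha Q_s(\cdot,\alpha)$ on $P$. Since $V_s$ is bounded, iterating
along any schedule $\pi$ gives $V_s(p)\le V^\pi(p|\Lambda(s))$. So the
$s$-threshold policy is optimal at price $\nu=\Lambda(s)$, and
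$G(p,s)=Q(p,0|\nu)-Q(p,1|\nu)$. If $\Lambda(p)\ne\nu$ then~(\ref{gap})
gives~(\ref{sign}). If $\Lambda(p)=\nu$, we may take $s=p$.

As $\Lambda$ is continuous, every remaining price lies below all of its values on
$P$, or above all of them. The supplementary material shows that a constant action
is then optimal and that~(\ref{sign}) holds.
\end{proof}

\subsection{Stochastic Dominance}
In this subsection, $g$ is any bounded non-increasing function. We begin with
orbits that use only one sensor.

\begin{proposition}\label{single}
Suppose $T=T_u$ and $q_u>0$. Then $\mu_p(g)\ge g(q_u)=\mu_{q_u}(g)$ for
$q_0\le p\le q_u$, and $\mu_p(g)$ is non-increasing in $p$ for $p\ge q_u$.
\end{proposition}
\begin{proof}
The first claim holds because the orbit of $p\le q_u$ never exceeds $q_u$. For the
second, let $q_u\le p\le p'$ and put $p_t:=T^tp$. Then $p_t\le T^tp'$, so
$D_t(p')\le D_t(p)$. Also, $g(p_t)$ is non-decreasing in $t$. Hence
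\begin{align*}
\mu_{p'}(g)&\le\sum_{t\ge0}(D_t(p')-D_{t+1}(p'))\,g(p_t)
=g(p_0)+\sum_{t\ge1}D_t(p')\,(g(p_t)-g(p_{t-1}))\\
&\le g(p_0)+\sum_{t\ge1}D_t(p)\,(g(p_t)-g(p_{t-1}))=\mu_p(g).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{dominance}
Suppose $s>q_0$, and let $T$ equal $T_1$ on $(0,s]$ and $T_0$ on $(s,\infty)$.
Then $\mu_{T_0s}(g)\ge\mu_{T_1s}(g)$.
\end{proposition}
\begin{proof}
Write $s_u:=T_us$. If $s\ge q_1$, then both orbits stay in $(0,s]$, where $T=T_1$.
As $s_1\ge\max\{s_0,q_1\}$, Proposition~\ref{single} gives the result.

So suppose $q_0<s<q_1$ and let $I:=[s_0,s_1]$. Then $q_0<s_0<s<s_1<q_1$. Hence
$T_0y<y<T_1y$ on $I$, and $T$ maps $I$ into itself. Define
\begin{align*}
L:=\mu_{s_0}-\mu_{s_1},\qquad\chi_\theta(y):=\I{y\le\theta},\qquad
d(\theta):=L(\chi_\theta).
\end{align*}
The function $d$ is the difference of two distribution functions on $I$. It is
bounded and right-continuous, with $d(s_1)=0$. It suffices to show that $d\ge0$.

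{\it Step 1: an equation.} Put
\begin{align*}
v:=\frac1{1-k},\qquad \rho:=-\frac{v'}{v}=\frac{-k'}{1-k}\ge0,\qquad e:=vd .
\end{align*}
Integration by parts and the identity $kv=v-1$ give, for $\theta\in I$,
\begin{align}
L(v\chi_\theta)=e(\theta)+\int_I\rho e\chi_\theta\,dy,\qquad
L(kv\chi_\theta)=k(\theta)e(\theta)+\int_I\rho e\chi_\theta\,dy .
\label{parts}
\end{align}
For bounded $\psi$, the sum defining $\mu_p\big(v\,(\psi-k\,\psi\circ T)\big)$
telescopes to $\psi(p)$. Taking $\psi=\chi_\theta$ with $s_0\le\theta<s_1$ gives
\begin{align}
L(v\chi_\theta)=1+L(kv\,\chi_\theta\circ T).
\label{telescope}
\end{align}
Now $T_0y\le s_0\le\theta$ for $y\le s$, while $T_1y>s_1>\theta$ for $y>s$. Thus
\begin{align}
\chi_\theta\circ T=\chi_\theta\circ T_0+\chi_\theta\circ T_1-\chi_s .
\label{split}
\end{align}
On $I$, the function $\chi_\theta\circ T_u$ equals $\chi_y$ if $T_uy=\theta$ for
some $y\in I$. Otherwise it equals $0$ or $\chi_{s_1}$, and we recall that
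$e(s_1)=0$. So~(\ref{parts}) applies to each term of~(\ref{split}),
and~(\ref{telescope}) becomes
\begin{align}
e=\gamma+\PP e\quad\text{on $[s_0,s_1)$},\qquad
\gamma:=1-k(s)e(s)-\int_{s_0}^s\rho e\,dy,
\label{fixed}
\end{align}
where
\begin{align*}
(\PP f)(\theta)&:=\sum_{u\in\{0,1\}}\ \sum_{y\in I:\,T_uy=\theta}k(y)f(y)
+\int_I\rho(y)f(y)A(\theta,y)\,dy,\\
A(\theta,y)&:=\I{T_0y\le\theta}+\I{T_1y\le\theta}-\I{y\le\theta}.
\end{align*}

{\it Step 2: $\PP$ is a positive contraction.} As $T_0y<y$, we have $A\ge0$, so
$\PP$ preserves non-negativity. By~(\ref{split}),
\begin{align*}
\int_IA(\theta,y)\,d\theta=(s_1-Ty)+\Delta\I{y\le s}-(s_1-y)=y-T_0y .
\end{align*}
For each $y\in I$ other than $s$, exactly one of $T_0y,T_1y$ lies in $I$. Changing
variables in the first term of $\PP f$, we find for bounded measurable $f\ge0$ that
\begin{align*}
\int_I\PP f\,d\theta=\int_I\big\{k(y)h'(y)+\rho(y)(y-T_0y)\big\}f(y)\,dy .
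\end{align*}
Let $z=(r^2+y)/|r|$, which exceeds $1$ on $I$. By~(\ref{z}),
\begin{align*}
kh'=\frac{\beta}{z^4},\qquad \rho=\frac{2\beta}{|r|z(z^2-\beta)},\qquad
y-T_0y=|r|\Big(z+\frac1z-\zeta_0\Big)\le|r|\frac{(z-1)^2}{z}.
\end{align*}
Since $z^2-\beta\ge z^2-1$, the expression in braces is at most
\begin{align*}
\frac{\beta}{z^4}+\frac{2\beta(z-1)}{z^2(z+1)}
\le\frac{\beta}{z^2}+\frac{\beta(z^2-1)}{z^2}=\beta .
\end{align*}
Therefore $\int_I\PP f\le\beta\int_If$.

{\it Step 3: the sign.} Let $e^+$ and $e^-$ be the positive and negative parts of
$e$. Suppose that $\gamma<0$. Then~(\ref{fixed}) gives $e^+\le\PP e^+$, so
$\int_Ie^+\le\beta\int_Ie^+$. Thus $e\le0$ almost everywhere, and by
right-continuity everywhere on $[s_0,s_1)$. But then the definition of $\gamma$
gives $\gamma\ge1$, a contradiction. Hence $\gamma\ge0$. Now~(\ref{fixed}) gives
$e^-\le\PP e^-$, and the same argument shows that $e\ge0$. So $d\ge0$.
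\end{proof}

\subsection{Indexability}
\begin{proof}[Proof of Theorem~\ref{main}]
{\it Sufficiency.} Suppose $C$ is $\kappa$-convex on a state space
$\X\subseteq(0,y_0]$. We show that $\Lambda$ is non-increasing on
$P:=\{1/x:x\in\X\}$.

Fix $[s',s'']\subseteq P$. The orbits defining $\Lambda$ on this interval stay in
a compact subinterval of $P$. On the corresponding range of $\kappa$, the function
$\Psi$ is a uniform limit of convex polynomials, namely its Bernstein polynomials.
By~(\ref{work}), the associated indices converge to $\Lambda$. So we may assume
that $\Psi$ is smooth.

Cut $[s',s'']$ into $n$-cells, using Claim~3 of Proposition~\ref{counts}. On each
cell, (\ref{truncate}) gives $\Lambda(s)=f(s)/w+O(\beta^n)$, where $w\ge1-\beta$ is
constant. In the interior of the cell, the chain rule, (\ref{slope}) and
Proposition~\ref{dominance} give
\begin{align*}
f'(s)=-k(s)\big(\mu_{T_0s}(g)-\mu_{T_1s}(g)\big)+O(\beta^n)\le O(\beta^n).
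\end{align*}
The error is uniform because $D_t\le\beta^t$. Thus $\Lambda$ increases by at most
$O(\beta^n)$ across each cell, and $\Lambda(s'')-\Lambda(s')\le O(n^2\beta^n)$.
Letting $n\to\infty$ gives $\Lambda(s'')\le\Lambda(s')$.

With $\X=[y_1,y_0]$, this shows that Statement~1 implies Statement~2, which implies
Statements~3 and~4 by Proposition~\ref{verify}. With $\X=(0,y_0]$, it gives the
last part of the theorem. Here, if $y_0=\bar y<\infty$, then $\kappa$-convexity
extends to $\bar y$ by continuity. If $y_0=\infty$, then $C$ is bounded below on
$[1,\infty)$ as required, since $\kappa$ is bounded there and $\Psi$ is convex.

{\it Necessity.} Suppose $\Psi:=C\circ\kappa^{-1}$ is not convex on $\kappa(J)$.
Then it exceeds one of its chords somewhere. Taking a component of the set where it
does so, we find $y_1<y_0$ in $J$ and constants $m,m'$ such that
\begin{align}
B:=C-m\kappa-m'\quad\text{vanishes at $y_1,y_0$ and is positive between them.}
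\label{hump}
\end{align}
Choose the sensors with these fixed points. By~(\ref{null}), the problem with cost
$C$ and price $m\beta\Delta$ is equivalent to the problem with cost $B$ and price
$0$. From $y_1$, being always active costs zero, whereas a passive step enters
$(y_1,y_0)$ and has positive cost. So only action~$1$ is optimal at $y_1$. In the
same way, only action~$0$ is optimal at $y_0$. As $y_1<y_0$, Statements~3 and~4
both fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{halfline}]
If $0<s\le q_0$, then the words $0^n$ and $10^{n-1}$ are compatible with $(s,s)$.
So~(\ref{truncate}) gives
\begin{align}
\Lambda(s)=\beta\big(U_a(T_0s)-U_a(T_0s+\Delta)\big).
\label{outer}
\end{align}
As $s$ ranges over $(0,q_0]$, the point $T_0s$ ranges over $(a,q_0]$.

Suppose every $U_a$ is convex on $(a,\infty)$. We first show that $C$ is
$\kappa$-convex on $(0,\bar y)$. If it is not, take $B$ as in~(\ref{hump}). For
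small $\epsilon>0$, the function
$B+\epsilon(\kappa-\kappa(y_1))(\kappa-\kappa(y_0))$ attains its maximum over
$[y_1,y_0]$ at an interior point $x_*$. Expanding the quadratic about $\kappa(x_*)$
shows that $C-m_*\kappa$ has a strict local maximum at $x_*$, for some $m_*$. Now
choose $a>0$ so that $\phi_0$ fixes $x_*$. Passive orbits approach $x_*$
monotonically, so the function $U_a$ formed from $C-m_*\kappa$ has a strict local
maximum at $1/x_*>a$. But the function $U_a$ formed from $\kappa$ is the affine
function $-p-\beta a/(1-\beta)$, by~(\ref{null}). This contradicts convexity.

By Theorem~\ref{main}, $\Lambda$ is therefore non-increasing for $s\ge q_0$.
By~(\ref{outer}), it is non-increasing for $s\le q_0$. This includes the case
$a=0<q_0$, where $U_0$ is convex as the pointwise limit of the $U_a$.
Proposition~\ref{verify} now applies on $(0,\infty)$.

Conversely, suppose the arm is threshold-indexable on $(0,\infty)$ for all $0<a<b$.
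At price $\lambda^W(1/s)$, the $s$-threshold policy takes an optimal action in
every state, and both actions are optimal at $s$. Hence
$\Lambda(s)=\lambda^W(1/s)$, which is non-increasing in $s$. By~(\ref{outer}),
$U_a(p)-U_a(p+\Delta)$ is non-increasing on $(a,q_0]$ for every $\Delta>0$.

Also, $C$ is $\kappa$-convex on $(0,\bar y)$ by Theorem~\ref{main}. For smooth
$\Psi$, (\ref{slope}) with $T=T_0$ gives $U_a'(p)=-\mu_p(g)$, so $U_a$ is convex on
$[q_0,\infty)$ by Proposition~\ref{single}. By approximation this holds for every
convex $\Psi$. Thus $U_a(p)-U_a(p+\Delta)$ is non-increasing on all of
$(a,\infty)$. Comparing its values at $p$ and $p+\Delta$ shows that the continuous
function $U_a$ is midpoint convex, and hence convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maximal}]
Put $R:=C'/\kappa'$ and choose $x_*\in(0,\bar y)$ with $R'(x_*)<0$. We have
\begin{align*}
(m\kappa-C)'=(m-R)\kappa',\qquad(m\kappa-C)''=-R'\kappa'+(m-R)\kappa''.
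\end{align*}
For $m$ slightly larger than $R(x_*)$, both are positive on a compact interval
$H\subset(0,\bar y)$ around $x_*$. Choose sensors with $[y_1,y_0]\subset H$ for
which $\zeta_0,\zeta_1$ of~(\ref{z}) are algebraically independent over
$\mathbb Q$. This is possible because such pairs are dense.

For a word $\omega$, let $\phi_\omega$ apply the maps $\phi_0,\phi_1$ in the order
of its letters. Distinct words give distinct M\"obius maps. Indeed, an equality
between two of them is a system of integer polynomial equations in
$\zeta_0,\zeta_1$, so it would also hold for $(\zeta_0,\zeta_1)=(2,3)$. But
$2-1/z$ and $3-1/z$ map $(1,\infty)$ injectively into the disjoint intervals
$(1,2)$ and $(2,3)$, so a composition of these determines its word. Hence, avoiding
a countable set, we can pick $x\in(y_1,y_0)$ for which the points
$\phi_\omega(x)\in(y_1,y_0)$ are all distinct.

Let $B\ge0$ be a smooth function whose zero set is the compact set
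\begin{align*}
\{y_0,y_1\}\cup\{\phi_{10^n}(x),\ \phi_{01^n}(x):n\ge0\}.
\end{align*}
With cost $B$ and price $0$, exactly two schedules from $x$ cost zero. They are
$1000\cdots$, whose work $W:=\sum_t\beta^tu_t$ is $1$, and $0111\cdots$, whose work
is $\beta/(1-\beta)>1$.

Suppose there were optimal schedules starting with $0$ at prices
$\nu_j\downarrow0$. Comparison with $1000\cdots$ shows that they have $W\le1$ and
that their $B$-costs tend to zero. By compactness of the set of schedules, some
zero-cost schedule then starts with $0$ and has $W\le1$, which is false. Similarly,
optimal schedules starting with $1$ at prices $\nu_j\uparrow0$ would yield a
zero-cost schedule that starts with $1$ and has $W\ge\beta/(1-\beta)$. So action
$0$ is optimal at $x$ for small negative prices, but not for small positive prices.

Thus the arm with cost $B$ is not indexable. By~(\ref{null}), neither is the arm
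with cost $m\kappa+\epsilon B$, for any $\epsilon>0$. For small $\epsilon$, the
function $\tilde C:=m\kappa+\epsilon B-C$ has positive first and second derivatives
on $H$. Extend it from $H$ to $(0,\infty)$ by tapering its second derivative to
zero so quickly that its first derivative stays positive. This gives the required
cost.
\end{proof}

\section{Further Work}
Our criteria quantify over both sensors. If one sensor is fixed, say $a=0$, more
costs may be admissible, and we do not have a description of them. The function
$\kappa$ and the killed orbits still make sense at $\beta=1$, so they may help with
the average-cost questions raised in~\cite{NM26}, which we have not treated.
Finally, an analogue of~(\ref{null}) holds in expectation when observations are
lost at random. We do not know whether $\kappa$-convexity remains sufficient in
that setting.

\section{Supplementary Material}
Three arguments were deferred: one case of Proposition~\ref{counts}, the extreme
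prices in Proposition~\ref{verify}, and the proof of Corollary~\ref{examples}.

\subsection{Claim 1 of Proposition~\ref{counts} for $p<q_0$}
Let $p_t$ be the orbit with first action $1$ and let $p'_t$ be the orbit with first
action $0$. As $p<q_0$, we have $p_0<p'_1<p_1$. Let $j\ge1$ be the first time at
which $p_j>s$. By induction, both orbits are active at times $1\le t<j$, and
\begin{align*}
p_{t-1}\le p'_t\le p_t\quad\text{and}\quad n_t=1\qquad\text{for $1\le t\le j$.}
\end{align*}
If $j=\infty$ we are done. If $p'_j>s$, put $\tau:=j$. Otherwise put $\tau:=j+1$,
in which case $n_\tau=0$ and $p'_\tau=T_1p'_j\ge T_1p_{j-1}=p_j$. Either way,
$p'_\tau>s$ and $n_\tau\ge0$.

If $s\le q_0$, the primed orbit is never active from time $\tau$ onwards, and the
claim follows. If $s>q_0$, we check~(\ref{invariant}) at time $\tau$. For $\tau=j$,
we have $p_{j-1}\le s$, so
\begin{align*}
q_0<s<p'_j\le p_j\le T_1s<s+\Delta .
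\end{align*}
For $\tau=j+1$, we have $q_0\le p_{j+1}=T_0p_j\le p_j\le p'_{j+1}$. \qed

\subsection{Extreme Prices in Proposition~\ref{verify}}
Fix $p\in P$. Suppose $\nu<\Lambda(s)$ for all $s\in P$. With
$s:=\max\{p,q_1\}$, the $s$-threshold policy from $p$ is always active, and it is
optimal at price $\Lambda(s)$. This schedule does the most work, and at least one
unit more than any schedule starting with $0$. So it remains optimal at price
$\nu$, and $Q(p,0|\nu)-Q(p,1|\nu)\ge\Lambda(s)-\nu>0$.

Now suppose $\nu>\Lambda(s)$ for all $s\in P$, and let $V^0(p)$ be the cost of
being always passive. If $q_0>0$, take $s:=\min\{p,q_0\}$. The passive orbit of $p$
stays in $[s,\infty)$, so~(\ref{iterate}) gives $V^0(p)=V_s(p)$. Thus being always
passive is optimal at price $\Lambda(s)$. It remains so at price $\nu$, with
$Q(p,1|\nu)-Q(p,0|\nu)\ge\nu-\Lambda(s)>0$.

If $q_0=0$, put $\bar\Lambda:=\lim_{s\downarrow0}\Lambda(s)\le\nu$. For $s<p$ and
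any schedule $\pi$, (\ref{gap}) gives
\begin{align*}
V^\pi(p|\Lambda(s))\ge V_s(p)+u_0(1-\beta)(\Lambda(s)-\Lambda(p)).
\end{align*}
As $s\downarrow0$, each action of the $s$-threshold policy from $p$ is eventually
$0$. The one-step costs are uniformly bounded below, so Fatou's lemma gives
$\liminf_{s\downarrow0}V_s(p)\ge V^0(p)$. Passing to the limit, and then raising
the price from $\bar\Lambda$ to $\nu$, we obtain
\begin{align*}
V^\pi(p|\nu)\ge V^0(p)+u_0(1-\beta)(\nu-\Lambda(p)).
\end{align*}
So $V^0(p)$ is finite, being always passive is optimal, and
$Q(p,1|\nu)>Q(p,0|\nu)$. \qed

\subsection{Proof of Corollary~\ref{examples}}
By hypothesis, $c$ is convex and non-increasing. Each iterate $T_0^t$ is concave,
so $U_a=\sum_t\beta^t\,c\circ T_0^t$ is convex and Theorem~\ref{halfline} applies.

Condition~C of~\cite{DS19} requires $C$ to be a finite sum of terms of two kinds.
Terms of one kind are convex and non-decreasing, and hence convex in precision.
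Terms $C_i$ of the other kind are concave and differentiable and, among other
requirements, have $p^{-2}C_i'(1/p)$ non-increasing. This says that $C_i(1/p)$ is
convex, or equivalently that $x^2C_i'(x)$ is non-decreasing. If $C_i'$ were
negative somewhere, concavity would make $x^2C_i'(x)$ decrease from there on. So
these terms are non-decreasing too.

Finally, an expected loss that is non-decreasing in the absolute error is a
constant plus a non-negative mixture of the costs
$c_\delta(p):=\mathbb P(|\xi|>\delta\sqrt p)$, where $\xi$ is standard normal and
$\delta>0$. The derivative
$c_\delta'(p)=-\delta e^{-\delta^2p/2}/\sqrt{2\pi p}$ is negative and increasing, so
each $c_\delta$ is decreasing and convex. \qed

\medskip
As a function of the variance, $c_\delta$ is bounded and not concave. A bounded
cost satisfying Condition~C must be concave, since all of its terms are
non-decreasing and so its convex terms are constant. This justifies the claim in
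Section~1 that Condition~C excludes the probability of exceeding a tolerance.
\end{document}
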